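\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Price of Joint Differential Privacy in\\ Linear Mixture MDPs without Norm Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
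Reinforcement learning (RL) in linear mixture MDPs can be made jointly differentially private (JDP) with regret independent of the number of states. The known guarantees assume a public bound on the feature norms. We ask how much of them survives when this bound, $B$, is large and users are drawn i.i.d.\ from an unknown population. Consider $K$ episodes of length $H$ in dimension $d$. We prove that every $(\eps,\delta)$-JDP learner with small $\eps$ and $\delta\le\eps^2$ has regret $\Omega(\min\{HK,dH^2\eps^{-3/2}\})$ once $B$ is large enough. Thus neither the multiplicative privacy cost $\sqrt{K/\eps}$ nor the additive cost $1/\eps$ can hold free of norms. The exponent $3/2$ is exact on a class of two-action MDPs that contains our hard instances: there we give a JDP learner with regret $\widetilde O(\sqrt{dH^3K}+dH^2\eps^{-3/2})$ for every $B$. It keeps its policies secret and uses $\delta>0$. Both features are needed, since without either of them the norm-free regret is linear in $K$ for small $\eps$ and $\delta$. Our main tool is a bound on the drift of a random binary sequence whose law barely depends on which entry is deleted.
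\end{abstract}

\section{Introduction}

In personalized services, each episode of reinforcement learning (RL) is a session with one user, and the states and rewards of that session are her private data. \emph{Joint differential privacy} (JDP) \citep{kearns,vietri} lets the agent tailor its actions to her, while requiring that the actions given to everybody else reveal little about her.

\citet{zhou22} showed that this protection is compatible with very large state spaces. In linear mixture MDPs of dimension $d$, with $T=KH$ steps, his value-based algorithm is $(\eps,\delta)$-JDP and has regret
\begin{equation}\label{eq:zhou}
\widetilde O\Big(d\sqrt{TH^3}+d^{7/4}\sqrt{TH^4/\eps}\Big).
\end{equation}
The number of states does not appear. However, the noise is calibrated to an assumed bound on the feature norms. As that paper remarks, lowering the bound from $\sqrt dH$ to $H$ turns $d^{7/4}$ into $d^{5/4}$ and leaves the first term unchanged.

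Such a bound is prior knowledge about the states that users will visit (see Remark~\ref{rem:frame}). Without privacy it is often unnecessary. For example, linear regression with bounded labels and i.i.d.\ data has guarantees that involve no norms \citep{forster,mourtada}. This leads to two questions. \emph{Can a private learner have regret that depends on neither the number of states nor the norms? If so, what does privacy cost?}

We answer both for a class of two-action linear mixture MDPs that we call \emph{planar}. The lower bounds then apply to all linear mixture MDPs in the sense of Assumption~\ref{ass:lin} below. Writing $BH$ for the bound on the feature norms, our results are as follows.

\begin{itemize}
\item For large $B$, every $(\eps,\delta)$-JDP learner has regret $\Omega(\min\{HK,dH^2\eps^{-3/2}\})$ (Theorem~\ref{thm:jdp}). This holds under the definition of \citet{zhou22}, in which only actions are observed and the user sequence is fixed in advance. It rules out a norm-free version of~\eqref{eq:zhou}, and also of bounds with an additive $1/\eps$ term.
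\item The exponent is attained. On planar MDPs, a learner based on randomly weighted votes has regret $\widetilde O(\sqrt{dH^3K}+dH^2\eps^{-3/2})$ for all $B$ and all numbers of states (Theorems~\ref{thm:priv} and~\ref{thm:upper}). This determines the norm-free minimax regret on that class up to logarithms.
\item No learner whose \emph{policies} are differentially private has a sublinear norm-free bound when $\delta\le\min\{\eps,K^{-2}\}$ (Theorem~\ref{thm:policy}). This covers every way of running the changing-regularizer procedure of \citet{zhou22} on differentially private statistics. Pure JDP fails too: it costs $\log(B)/\eps$ up to a factor $\log K$ (Theorem~\ref{thm:pure}).
\end{itemize}

\subsection{Related Work}

Private linear mixture MDPs were studied by \citet{zhou22} and \citet{luyo}, building on the linear bandit algorithm of \citet{shariff}. For linear contextual bandits with bounded norms, the privacy cost has since been reduced to an additive $\mathrm{poly}(d)/\eps$. \citet{chen} did so for i.i.d.\ contexts. \citet{zhou26} obtains $\widetilde O(d\sqrt K+d^{5/2}/\eps)$ for adversarial contexts and reports a concurrent $d^2/\eps$ term of Saha et al. The privacy terms in the lower bounds of \citet{vietri} and \citet{hzz} are linear in $1/\eps$.

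For learners that release a hypothesis, thresholds cannot be learned privately over an infinite domain \citep{bnsv,almm}, and neither can partial concept classes of infinite Littlestone dimension \citep{fioravanti}. Under pure privacy the Littlestone dimension itself is a lower bound \citep{feldmanxiao}. Our hard instances embed the branches of a binary tree, as studied by \citet{fioravanti}, in two-dimensional linear models. Our use of Ramsey's theorem follows \citet{almm}, and Theorem~\ref{thm:policy} is a regret counterpart of these impossibility results.

Those results do not extend to JDP, because predictions are easier to privatize than hypotheses \citep{dworkfeldman}. \citet{naor} answer an unlimited stream of private queries for every class of finite VC dimension, and \citet{kaplan} give jointly private online predictors for Littlestone classes. Both bounds scale as $\eps^{-2}$. \citet{cohen24} prove a lower bound for private online prediction that is logarithmic in the number of rounds. To our knowledge, the exponent $3/2$ is new as both a lower and an upper bound, already for noisy thresholds.

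Two further ideas are borrowed. Lemma~\ref{lem:drift} is a quantitative relative of the theorem of \citet{ryll} that an infinite sequence whose subsequences all have the same law is exchangeable. Our learner works with a slice of the sorted data, as do \citet{cohen23}, and multiplies records by Gaussian weights, as do \citet{blocki}.

\section{Problem Formulation and Preliminaries}

\subsection{Learning Problem and Linear Function Approximation}

A learner interacts with an episodic MDP for $K$ episodes of $H$ steps. The state space is finite, rewards lie in $[0,1]$, and the initial states $s_1^k$ are drawn independently from an unknown distribution $\nu$. Each action may depend on everything observed before it. The expected regret is
\[
\Reg(K)=\E\sum_{k=1}^K\Big(V_1^*(s_1^k)-\sum_{h=1}^H r_h^k\Big).
\]
A state is \emph{reachable at step $h$} if some policy visits it at that step with positive probability. Rewards will be known throughout, so we only need a model for the transitions.

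\begin{assumption}[Linear mixture MDPs with norm bound $B$]\label{ass:lin}
There are a known feature map $\psi(s,a,s')\in\Real^d$ and unknown vectors $\theta_h$ with $\norm{\theta_h}\le\sqrt d$ such that $\Prob_h(s'|s,a)=\inner{\psi(s,a,s')}{\theta_h}$ whenever $s$ is reachable at step $h$. For all $s,a$ and all $V$ with values in $[0,H]$, we have $\norm{\sum_{s'}\psi(s,a,s')V(s')}\le BH$.
\end{assumption}

This relaxes the model of \citet{zhou22} in three ways: the user supplies the initial state, linearity is required only at reachable states, and $B$ may exceed $\sqrt d$. The first two changes do not affect the proofs of that paper. They use linearity only at reachable states and never use the value of $s_1^k$.

\begin{remark}[What the norm bound encodes]\label{rem:frame}
Suppose linearity is known to hold at every state. The valid transition kernels then form a known compact set in a space of dimension at most $d$. Take a basis of valid kernels with maximal determinant, that is, a barycentric spanner \citep{awerbuch}. In this basis the coordinates of $\theta_h$ lie in $[-1,1]$ and those of $\sum_{s'}\psi V$ lie in $[0,H]$. This is exactly the normalization $B=\sqrt d$ of \citet{zhou22}. A large $B$ therefore describes a learner that does not know on which states its linear model is valid.
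\end{remark}

\paragraph{Planar MDPs.} Let $d\ge3$, $H\ge2$ and $B\ge4$. Let $\mathcal X\subset\Real^2$ be a known finite set of vectors of norm at most $B$. The actions are $\pm1$. There are two absorbing states $s_+$ and $s_-$. The reward is $1$ at $s_+$ and $0$ elsewhere. The other states are the triples $(b,t,x)$ with
\[
1\le b\le\lfloor (d-1)/2\rfloor,\qquad 0\le t<\lfloor H/2\rfloor,\qquad x\in\mathcal X .
\]
If $t\ge1$, every action leads from $(b,t,x)$ to $(b,t-1,x)$. If $(b,0,x)$ is visited at step $h$, then
\[
\Prob_h\big(s_\pm\mid(b,0,x),a\big)=\tfrac12\big(1\pm a\inner{x}{\theta_{h,b}}\big).
\]
A \emph{planar MDP} is specified by any $\nu$ and any vectors $\theta_{h,b}\in\Real^2$ of norm at most $\sqrt2$ such that $|\inner{x}{\theta_{t+1,b}}|\le1$ for all $(b,t,x)$ in the support of $\nu$. Transitions at unreachable states are arbitrary.

Planar MDPs satisfy Assumption~\ref{ass:lin}. Take $\theta_h=(1,\theta_{h,1},\theta_{h,2},\dots)$, padded with a zero if $d$ is even. The first coordinate of $\psi$ is the kernel obtained when all $\theta_{h,b}$ vanish. The $b$-th pair of coordinates of $\psi((b,0,x),a,s_\pm)$ is $\pm ax/2$, and all other coordinates are zero. Then $\norm{\sum_{s'}\psi V}\le H\sqrt{1+B^2/4}\le BH$.

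A user who starts at $(b,h-1,x)$ belongs to the \emph{cell} $(b,h)$. Only her action $a$ at step $h$ matters, and it incurs regret
\begin{equation}\label{eq:gap}
\tfrac12(H-h)\big(|\inner{x}{\theta_{h,b}}|-a\inner{x}{\theta_{h,b}}\big),\qquad\text{where } H-h\ge H/2 .
\end{equation}
The number $M$ of cells lies between $dH/12$ and $dH/4$. We always assume $K\ge dH$.

\subsection{Differential Privacy in Episodic RL}

As in \citet{vietri} and \citet{zhou22}, a user is a tree that lists her responses to every sequence of actions. Her initial state is its root. Two sequences of $K$ users are \emph{$k$-neighbors} if they differ only in user $k$. Two laws $P,Q$ are \emph{$(\eps,\delta)$-close} if $\E_Pf\le e^\eps\E_Qf+\delta$ and $\E_Qf\le e^\eps\E_Pf+\delta$ for all $f$ with values in $[0,1]$.

\begin{definition}[Joint differential privacy]
A learner is $(\eps,\delta)$-JDP if, for all $k$ and all $k$-neighbors, the two laws of the actions given to the users other than $k$ are $(\eps,\delta)$-close.
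\end{definition}

\begin{definition}[Policy privacy]
A learner is $(\eps,\delta)$-policy-private if it chooses a Markov policy $\pi^k$ before episode $k$, draws the actions of that episode from $\pi^k$, and the two laws of $(\pi^1,\dots,\pi^K)$ are $(\eps,\delta)$-close for all neighbors.
\end{definition}

Policy privacy implies JDP by the billboard lemma \citep{hsu}, and this is how \citet{zhou22} proves privacy. We will often use group privacy. Suppose two user sequences differ in $N$ users, and let $f\in[0,1]$ depend only on the actions of the other users (or on the policies, for a policy-private learner). Changing one user at a time shows that the two expectations $F,F'$ of $f$ satisfy
\begin{equation}\label{eq:group}
e^{-\eps N}F'-N\delta\le F\le e^{\eps N}(F'+N\delta).
\end{equation}

\section{Drift Bounds for Deletion-Stable Sequences}

This section states the lemma behind the exponent $3/2$. Imagine that the users are sorted by their states, that the learner uses only this order, and that $c_i$ records whether the $i$-th user received a wrong action. Under JDP an adversary sees all entries of $c$ except that of one hidden user, and must not learn where in the order she sits. Write $c_{-i}$ for $c$ with its $i$-th entry deleted.

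\begin{definition}
A random vector $c\in\{0,1\}^n$ is \emph{$(\eta,\gamma)$-deletion-stable} if the laws of $c_{-i}$ and $c_{-j}$ on $\{0,1\}^{n-1}$ are $(\eta,\gamma)$-close for all $i,j$.
\end{definition}

Comparing single entries shows that $\E c_i$ needs about $1/\eta$ positions to change by a constant. The joint law forces a longer delay.

\begin{lemma}[Slow drift]\label{lem:drift}
Let $n\ge1$ and $\eta=(6144\,n)^{-2/3}$. If $c\in\{0,1\}^n$ is $(\eta,\eta^2)$-deletion-stable and $\E c_n\ge1/128$, then $\sum_{i}\E c_i\ge n/1024$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:drift}.
\end{proof}

The proof uses stability twice. First, the averages of two adjacent blocks of length about $1/\eta$ typically differ by only $O(\sqrt\eta)$, as they would for independent bits. Second, sliding one of the blocks by one position changes the mean of this difference by about $\eta$ times its typical size. The drift per position is thus $O(\eta^{3/2})$.

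\section{Regret Lower Bounds}

Below, $c_0>0$ is an absolute constant, $\eps_0=2^{-11}$, and $\log^*$ is the iterated logarithm. All hard MDPs use a set $\mathcal X$ that depends only on $B$, and they have at most $dH\sqrt B$ states. The learner may know $\mathcal X$ and all parameters other than $\nu$ and $\theta$.

\begin{theorem}[Approximate JDP]\label{thm:jdp}
Let $\eps\le\eps_0$ and $\delta\le\eps^2$. For every $(\eps,\delta)$-JDP learner there is a planar MDP with norm bound $B$ on which
\[
\Reg(K)\ge c_0\min\Big\{HK,\ \frac{dH^2(\log^*B)^{1/3}}{\eps},\ \frac{dH^2}{\eps^{3/2}}\Big\}.
\]
\end{theorem}

\begin{theorem}[Policy privacy]\label{thm:policy}
Let $0<\delta\le\eps\le1$. For every $(\eps,\delta)$-policy-private learner there is a planar MDP with norm bound $B$ on which
\[
\Reg(K)\ge c_0\min\Big\{HK,\ \frac{dH^2(\log^*B)^{1/3}}{\eps},\ \frac{dH^2}{\sqrt{\eps\delta}}\Big\}.
\]
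\end{theorem}

\begin{theorem}[Pure JDP]\label{thm:pure}
Let $\eps\le\eps_0$. For every $(\eps,0)$-JDP learner there is a planar MDP with norm bound $B$ on which
\[
\Reg(K)\ge c_0\min\Big\{HK,\ \frac{dH^2\log B}{\eps\log K}\Big\}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
The parameter of a cell encodes a random string of signs. A user at \emph{depth} $j$ should receive the $j$-th sign as her action, and her state reveals the earlier signs. We place $n$ groups of about $g$ users at $n$ depths. If $g\eps$ is small, the deepest group suffers many mistakes. Ramsey's theorem gives a choice of depths for which the groups' mistake indicators are deletion-stable with $\eta\approx g\eps$. Lemma~\ref{lem:drift} then yields $\Omega(gn)$ mistakes when $g\approx n^{-2/3}/\eps$.

Under JDP a group reveals something only if it contains a user. This forces $g\ge1$ and hence $n\lesssim\eps^{-3/2}$. A policy can be evaluated at states that nobody visits, so Theorem~\ref{thm:policy} may take $g<1$. For Theorem~\ref{thm:pure} we remove the groups one at a time, deepest first, and track an exponential moment of the number of mistakes. Section~\ref{sec:proofs} has the full proofs.
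\end{proof}

\begin{remark}[Comparison with bounds that assume norms]
Fix $d=3$, $H=2$, $\delta=\eps^2$ and $K=\lceil\eps^{-3/2}\rceil$. For large $B$, Theorem~\ref{thm:jdp} gives regret $\Omega(\eps^{-3/2})$. The expression~\eqref{eq:zhou} is $\widetilde O(\eps^{-5/4})$, and $\sqrt K+1/\eps$ is $O(\eps^{-1})$. Hence no learner satisfies either bound with constants free of both $B$ and the number of states.
\end{remark}

\begin{remark}[Limits of changing regularizers]
Suppose the regularized statistics in either algorithm of \citet{zhou22} come from a differentially private mechanism, central or local. The learner is then policy-private. If $\delta\le\min\{\eps,K^{-2}\}$, Theorem~\ref{thm:policy} gives regret $\Omega(HK)$ for large $B$. Private rescaling, clipping or reweighting of the features cannot avoid this, since the policies remain private.
\end{remark}

\section{Privacy and Regret Guarantees without Norm Bounds}

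We now give a JDP learner for planar MDPs that does not use $B$ or $\mathcal X$. Let $\eps,\delta\in(0,1]$ and set
\[
\eps_1=\eps/6,\qquad \Lambda=\ln(16K^2/\delta),\qquad w=\lceil128\Lambda/\eps_1\rceil,\qquad m=\big\lceil2\sqrt{\Lambda w^3}\,\big\rceil .
\]

\subsection{Algorithm Design}

The learner reads the user's initial state, picks one action $a$, and repeats it throughout the episode. A user who starts at $s_\pm$ belongs to no cell and receives $+1$. For a user who starts at $(b,t,x)$, write $x=\chi\norm{x}(\cos\alpha,\sin\alpha)$ with $\chi\in\{\pm1\}$ and $\alpha\in[0,\pi)$, taking $\chi=1$ and $\alpha=0$ if $x=0$. Her \emph{key} is $z=(\alpha,U)$, where $U$ is an independent uniform tie-breaker. Keys are ordered lexicographically. Her \emph{label} is $\ell=\chi a$ if the episode ends at $s_+$, and $\ell=-\chi a$ otherwise. Her \emph{record} consists of her cell, key and label.

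In a planar MDP the label has conditional mean $\chi\inner{x}{\theta_{t+1,b}}$ whichever action is taken, so the records are i.i.d. A \emph{threshold rule} is a function $f$ from keys to $\{\pm1\}$ that changes sign at most once. In each cell, the action $\chi f(z)$ is optimal for some threshold rule $f$.

The learner never publishes a threshold. It selects the \emph{rank} of a good threshold, and then tells each user, noisily, on which side of that rank she lies. Epoch $e$ consists of the episodes $k\le K$ with $2^e\le k<2^{e+1}$. In epoch $0$ the action is $+1$. In epoch $e\ge1$, the $N=2^{e-1}$ users of the previous epoch are the \emph{voters}, and the at most $2N$ current users are the \emph{clients}. Each epoch runs the following steps with fresh randomness.

\begin{definition}[\texttt{Private-Rank-Vote}]\
\begin{enumerate}
\item \emph{Select a rank.} In each cell, sort the voters by key as $(z_{(1)},\ell_{(1)}),(z_{(2)},\ell_{(2)}),\dots$. Pad the list with entries $(+\infty,0)$ on the right, and put $z_{(j)}=-\infty$ for $j\le0$. Draw $(o,\rho)\in\{\pm1\}\times\{0,\dots,N\}$ with probability proportional to $\exp(\eps_1Q(o,\rho)/8)$, where
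\[
Q(o,\rho)=o\Big(\sum_{j>\rho}\ell_{(j)}-\sum_{1\le j\le\rho}\ell_{(j)}\Big).
\]
\item \emph{Weight a window.} In each cell, draw independent weights $\xi_j\sim\cN(1,w)$ for $\rho-m<j\le\rho+m$. They stay fixed for the whole epoch.
\item \emph{Test for crowding.} Draw $\zeta_0\sim\mathrm{Lap}(16/\eps_1)$. When client $i$ arrives, let $q_i$ be the maximum, over cells and intervals of keys, of
\[
\#\{\text{clients }1,\dots,i\text{ in that cell and interval}\}-8\cdot\#\{\text{voters in that cell and interval}\}.
\]
Draw $\zeta_i\sim\mathrm{Lap}(32/\eps_1)$. If $q_i+\zeta_i>w+\zeta_0$, \emph{halt}: this client and all later clients of the epoch receive $+1$.
\item \emph{Vote.} Otherwise the client is \emph{served}. Using her key $z$ and the window of her cell, compute
\[
Y=\sum_{j=\rho-m+1}^{\rho+m}\xi_j\mathbf 1\{z_{(j)}<z\}+\cN(0,w^3),
\]
with fresh noise in the last term. Her action is $\chi o$ if $Y>m$, and $-\chi o$ otherwise.
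\end{enumerate}
\end{definition}

The random weights allow a voter to hide among her $w$ nearest neighbors. The fresh noise then only has to cover the $O(w)$ clients who lie among those neighbors, however many clients fall in the whole window.

\subsection{Privacy Guarantee}

Call an epoch \emph{calm} if all its Laplace variables are at most $w/4$ in absolute value. This fails with probability at most $(K+1)e^{-\Lambda}$. In a calm epoch, every served client has $q_i\le3w/2$, and there is no halt while $q_i\le w/2$.

\begin{theorem}\label{thm:priv}
\texttt{Private-Rank-Vote} is $(\eps,\delta)$-JDP.
\end{theorem}

\begin{proof}
Fix distinct tie-breakers and two $k$-neighbors, with user $k$ in epoch $e$. All keys are then fixed. Replacing a voter or a client changes each $q_i$ by at most $8$. So each halting time is $\eps_1$-differentially private by Lemma~\ref{lem:standard}(i).

Earlier epochs do not involve user $k$. In epoch $e$, she affects the actions of the others only through the halting time, which costs $\eps_1$. Condition on the actions of all other users up to the end of epoch $e$. They determine all voter records for epoch $e+1$ except hers. Epochs after $e+1$ are a post-processing of the actions in epoch $e+1$. It therefore suffices to show that, for any two values of her record, the laws of the actions in epoch $e+1$ are $(5\eps_1,\delta)$-close.

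At most two cells are affected. In such a cell, the two padded lists arise by inserting one entry into a common list, and an insertion raises each rank by $0$ or $1$. So on any range of consecutive ranks the two lists agree, as multisets, in all but at most one entry. Hence $Q$ has sensitivity at most $4$, and Step 1 costs $2\eps_1$ in total by Lemma~\ref{lem:standard}(ii). The halting time costs another $\eps_1$.

Condition on these outputs. Outside an event of probability $(K+1)e^{-\Lambda}$, the served clients satisfy $q_i\le3w/2+8$ under both inputs. Fix an affected cell, and write its two windows as $C\cup\{u\}$ and $C\cup\{u'\}$. For a key $y$, let $v_y$ be the vector with entries $\mathbf 1\{y<z\}$, where $z$ ranges over the keys of the served clients of the cell. Put
\[
\mu=\sum_{y\in C}v_y,\qquad \Sigma=w^3I+w\sum_{y\in C}v_yv_y^\top .
\]
Under the first input, the vector of scores $Y$ has law $\cN(\mu+v_u,\Sigma+wv_uv_u^\top)$.

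The window has $2m\ge2w+1$ entries, so it contains $w$ entries directly next to $u$ on one side. Call them $C_0$, and let $r=v_u-\frac1w\sum_{y\in C_0}v_y$. The entries of $r$ lie in $[-1,1]$ and vanish for clients outside the interval spanned by $C_0\cup\{u\}$. This interval holds at most $w+1$ voters of the cell. Thus
\[
\norm r^2\le8(w+1)+3w/2+8\le11w .
\]
Write $\Sigma=GG^\top$, where $G$ consists of the columns $\sqrt w\,v_y$ for $y\in C$ and the columns of $w^{3/2}I$. The definition of $r$ gives $v_u=G\omega$ with $\norm\omega^2=w\cdot w^{-3}+\norm r^2w^{-3}$. Therefore
\begin{equation}\label{eq:leverage}
v_u^\top\Sigma^{-1}v_u\le\norm\omega^2\le12/w^2 .
\end{equation}
By Lemma~\ref{lem:gauss}, the law of the scores is $(\eps_1/2,2e^{-\Lambda})$-close to $\cN(\mu,\Sigma)$. The same holds for $u'$, so the two laws are $(\eps_1,6e^{-\Lambda})$-close to each other. Composing over the two cells and the earlier steps gives the parameters $5\eps_1$ and $(K+13)e^{-\Lambda}\le\delta$.
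\end{proof}

\subsection{Regret Guarantee}

\begin{theorem}\label{thm:upper}
On every planar MDP, \texttt{Private-Rank-Vote} has
\[
\Reg(K)=O\Big(\sqrt{dH^3K}+\frac{dH^2}{\eps^{3/2}}\log^2(K/\delta)\log K\Big).
\]
\end{theorem}

\begin{proof}
Fix an epoch $e\ge1$ and a cell of probability $p$. Let $\hat f(z)=o$ if $z>z_{(\rho)}$, and $\hat f(z)=-o$ otherwise. We first bound the regret of the \emph{ideal} action $\chi\hat f(z)$.

For a threshold rule $f$, let $\Phi(f)=\E[\mathbf 1\{\text{user is in the cell}\}\,\ell f(z)]$, and let $\hat\Phi(f)$ be the corresponding average over the voters. The values of $N\hat\Phi$ are exactly the scores $Q(o,\rho)$, and $N\hat\Phi(\hat f)$ is the selected score. After symmetrization, $N|\hat\Phi(f)|$ is at most three times the maximal absolute value of a simple random walk with one step per voter in the cell. Doob's $L^2$ inequality therefore gives $\E\sup_f|\hat\Phi(f)-\Phi(f)|\le12\sqrt{p/N}$. With Lemma~\ref{lem:standard}(ii),
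\[
\E\big[\sup\nolimits_f\Phi(f)-\Phi(\hat f)\big]\le24\sqrt{p/N}+\frac{8\ln(2N+2)}{\eps_1N}.
\]
The records of the clients are independent of $\hat f$. By~\eqref{eq:gap} and the Cauchy--Schwarz inequality over cells, the ideal actions of the epoch have total regret $O(H\sqrt{MN}+HMw)$.

Each client whose action is not the ideal one costs at most $H$ more. There are three kinds of such clients.

\emph{Clients after a halt.} Sort the voters and clients together by cell and key, treating users without a cell as one extra cell. By exchangeability, the voters occupy a uniformly random subset of the positions, of density at least $1/3$. If some $q_i>w/2$, then some run of $l>w/2$ consecutive positions holds fewer than $l/9$ voters. By Hoeffding's inequality for sampling without replacement, a given run does so with probability at most $e^{-8l/81}\le e^{-6\Lambda}$. There are at most $K^2$ runs. So the epoch is calm and does not halt, except with probability $O(1/K)$.

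\emph{Served clients inside the window.} In a calm epoch, each cell has at most $16m+3w/2$ served clients with keys between $z_{(\rho-m+1)}$ and $z_{(\rho+m)}$.

\emph{Served clients outside the window.} Here $Y$ is Gaussian, with mean $0$ below the window and mean $2m$ above it. Its variance is at most $2mw+w^3\le2w^3$. So the action differs from the ideal one with probability at most $e^{-m^2/(4w^3)}\le e^{-\Lambda}$.

In total the epoch costs $O(H\sqrt{MN}+HMm)$. Now sum over epochs, using $M\le dH$ and $m=O(\Lambda^2\eps^{-3/2})$.
\end{proof}

\begin{corollary}[Norm-free minimax regret]
Let $\eps\le\eps_0$ and $0<\delta\le\eps^2$. Up to powers of $\log(K/\delta)$, the supremum over $B$ and $\mathcal X$ of the minimax $(\eps,\delta)$-JDP regret on planar MDPs is
\[
\min\Big\{HK,\ \sqrt{dH^3K}+dH^2\eps^{-3/2}\Big\}.
\]
\end{corollary}

\begin{proof}
Given Theorems~\ref{thm:jdp}, \ref{thm:priv} and~\ref{thm:upper}, only the lower bound $\sqrt{dH^3K}$ remains, and it is standard. Let $\nu$ be uniform over cells with $x=(1,0)$. Take $\theta_{h,b}=(\pm\Delta,0)$ with independent random signs and $\Delta=\frac14\sqrt{M/K}$. The two signs of one cell give laws of the history with KL divergence at most $3\Delta^2K/M=3/16$. By Pinsker's inequality, each user gets the wrong action with probability at least $1/3$. This costs at least $\Delta H/2$.
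\end{proof}

\begin{remark}[Other privacy models]
Without privacy, maximizing $Q$ and playing the ideal action gives regret $O(\sqrt{dH^3K})$ for all $B$. For pure privacy, run Step 1 over the rules $\mathrm{sign}\inner{x}{\theta}$, with $\theta$ in a net of precision $1/(BK)$, and play the selected rule. The first half of the proof of Theorem~\ref{thm:upper} then gives $O(\sqrt{dH^3K}+dH^2\log(BK)\log(K)/\eps)$. So Theorem~\ref{thm:pure} is tight on planar MDPs up to powers of $\log K$.
\end{remark}

\subsection{Discussions}

Our upper bound covers planar MDPs only. We do not know whether $3/2$ is the right exponent for all MDPs satisfying Assumption~\ref{ass:lin}. The privacy proof rests on the ridge leverage bound~\eqref{eq:leverage}, which may be a starting point for other models.

The bound $\eps^{-3/2}$ sets in when $B$ is a tower of height about $\eps^{-3/2}$. It therefore limits which theorems can hold uniformly in $B$, and says little at practical scales. An iterated logarithm is to be expected, because thresholds on a domain of size $X$ can be learned with approximate privacy from a sample nearly linear in $\log^*X$ \citep{cohen23}. We have not determined the exact power of $\log^*B$. Under pure JDP, linear regret already occurs when $\log B$ is of order $\eps K\log K$.

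\section{Proofs of Theorems~\ref{thm:jdp}, \ref{thm:policy} and~\ref{thm:pure}}\label{sec:proofs}

\subsection{The Hard Instances}

Let $L=\lfloor\log_4B\rfloor$. For $\sigma\in\{\pm1\}^L$ and $j\in[L]$, put
\[
\tau_j=\sum_{i\le j}\sigma_i4^{-i},\qquad\theta=(1,\tau_L),\qquad x_j=\tfrac12\,4^j(-\tau_{j-1},1),
\]
with $\tau_0=0$. Let $\mathcal X$ consist of all vectors $x_j$ as $\sigma$ and $j$ vary. It has fewer than $2^L\le\sqrt B$ elements, each of norm at most $B$. Since $\inner{x_j}{\theta}=\frac12\sum_{i\ge j}\sigma_i4^{j-i}$, we have:
\begin{enumerate}
\item[(F1)] $\sigma_j\inner{x_j}{\theta}\in[1/3,2/3]$.
\item[(F2)] For $i\le j$, flipping $\sigma_j$ leaves $x_i$ unchanged and changes $\inner{x_i}{\theta}$ by $4^{i-j}$.
\end{enumerate}

Fix a cell $(b,h)$ and let $\theta_{h,b}=\theta$. A \emph{user of depth $j$} starts at $(b,h-1,x_j)$ and carries an independent \emph{response} $y\in\{\pm1\}$ with mean $\inner{x_j}{\theta}$. She moves to $s_+$ exactly when her action at step $h$ equals $y$. This produces the required transition law. A \emph{mistake} occurs if that action differs from $\sigma_j$. By (F1) and~\eqref{eq:gap}, a mistake costs at least $H/6$. An \emph{idle} user starts and stays at $s_-$.

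Let $J=\{j_1<\dots<j_n\}\subseteq[L]$, and let $g>0$ satisfy
\begin{equation}\label{eq:mass}
ng\le K/(2M).
\end{equation}
In the \emph{one-cell experiment} with depths $J$, the string $\sigma$ is uniform. Each of the $K$ users independently joins \emph{group} $i$, with depth $j_i$, with probability $g/K$ for each $i\in[n]$. Otherwise she is idle. We write $\E_J$ for expectation in this experiment.

\begin{lemma}[One cell suffices]\label{lem:sum}
Consider the class of $(\eps,\delta)$-JDP learners, or that of $(\eps,\delta)$-policy-private learners. Fix $n$ and $g$. Suppose that, for each cell and each learner in the class, some $J$ of size $n$ forces at least $X$ expected mistakes. Then each learner in the class has regret at least $MHX/6$ on some planar MDP.
\end{lemma}

\begin{proof}
The class is closed under mixtures. So for each cell, the vectors of expected mistakes, indexed by $J$, form a convex set. This set avoids the open convex set of vectors with all coordinates below $X$. A separating hyperplane gives a distribution on $J$ that forces at least $X$ expected mistakes for every learner in the class.

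Draw $J$ from this distribution and $\sigma$ uniformly, independently for all cells. Give each of the $Mn$ groups probability $g/K$, which~\eqref{eq:mass} allows. Given a learner and a cell, define a new learner for the one-cell experiment. It draws the parameters of the other cells itself. It replaces each idle user, independently and with the appropriate probability, by a simulated user from the other cells, and it runs the original learner on the result. The replacement acts on each user separately, so the new learner is in the class. Hence the original learner makes at least $X$ expected mistakes in each cell.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:jdp} and~\ref{thm:policy}}

Let $\eta=(6144\,n)^{-2/3}$, and take
\begin{equation}\label{eq:g}
g=\min\Big\{\frac{\eta}{6\eps},\ \frac{\eta^2}{18\delta},\ \frac{K}{2Mn}\Big\},
\end{equation}
omitting the middle term if $\delta=0$. We choose $n$ at the end, and for Theorem~\ref{thm:jdp} the choice will ensure $g\ge1$. Fix a learner and a cell, and define $c\in\{0,1\}^n$ in the one-cell experiment as follows.
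\begin{itemize}
\item For a JDP learner, $c_i=1$ if group $i$ suffers at least $g/8$ mistakes.
\item For a policy-private learner, pick $k\in[K]$ uniformly. For each $i$, draw a fresh action from $\pi_h^k$ at the state $(b,0,x_{j_i})$. Set $c_i=1$ if it differs from $\sigma_{j_i}$.
\end{itemize}
The expected number of mistakes is at least $\frac g8\sum_i\E_Jc_i$ in the first case. It equals $g\sum_i\E_Jc_i$ in the second.

\paragraph{Step 1: $\E_Jc_n\ge1/128$.}
Condition on all signs except $\sigma_{j_n}$, and couple the users under its two values. By (F2) the initial states can be kept equal, and each user's response differs with probability at most $\frac gK\sum_i\frac124^{j_i-j_n}\le g/K$. One changed user moves the law of another user's action, or of the policies, by at most $e^\eps-1+\delta\le3\eps$ in total variation. The overall distance is thus at most $3\eps g\le1/2$. For a policy-private learner this gives $\E_Jc_n\ge1/4$.

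For a JDP learner, condition also on a given user being in group $n$. Her action precedes her own response, so it is a mistake with probability at least $1/4$. The number of mistakes in group $n$ therefore has mean at least $g/4$. Its second moment is at most $g+g^2\le2g^2$. The Paley--Zygmund inequality gives $\E_Jc_n\ge\frac14(g/4)^2/(2g^2)=1/128$.

\paragraph{Step 2: moving one group.}
Let $J$ and $J'$ have $n-1$ depths in common. Let $c^\circ$ list the bits of the common groups in order of depth. We claim that, for all $f$ with values in $[0,1]$,
\begin{equation}\label{eq:move}
\E_Jf(c^\circ)\le e^\eta\,\E_{J'}f(c^\circ)+\eta^2/2 .
\end{equation}
Condition on $\sigma$ and on the members and responses of the common groups. These have the same law in both experiments. Each remaining user joins the exceptional group independently, with probability at most $2g/K$ by~\eqref{eq:mass}. The size $N$ of that group thus satisfies
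\[
\E N\le2g,\qquad \E e^{-\eps N}\ge e^{-2g\eps},\qquad \E e^{\eps N}\le e^{4g\eps},\qquad \E Ne^{\eps N}\le6ge^{4g\eps}.
\]
Let $F_0$ be the conditional mean of $f(c^\circ)$ when all remaining users are idle. It is the same in both experiments. Since $c^\circ$ does not involve the actions of the remaining users, \eqref{eq:group} gives
\[
\E_Jf(c^\circ)\le e^{4g\eps}(\E F_0+6g\delta),\qquad \E_{J'}f(c^\circ)\ge e^{-2g\eps}\E F_0-2g\delta .
\]
Hence $\E_Jf(c^\circ)\le e^{6g\eps}(\E_{J'}f(c^\circ)+8g\delta)$. Now~\eqref{eq:move} follows from~\eqref{eq:g} and $e^\eta\le9/8$.

\paragraph{Step 3: choosing the depths.}
Color each $n$-subset $J$ of $[L]$ by the law of $c$, rounding its $2^n$ probabilities down to multiples of $2^{-n}\eta^2/6$. There are at most $(1+6\cdot2^n/\eta^2)^{2^n}$ colors, a number that depends only on $n$. By Lemma~\ref{lem:ramsey}, there is an absolute constant $c_1>0$ with the following property. If $2\le n\le c_1\log^*B$, then some set $I=\{i_1<\dots<i_{n+1}\}\subseteq[L]$ has all its $n$-subsets of one color. Fix one of these subsets, $J_0$. The law of $c$ under any other is within $\eta^2/6$ of its law under $J_0$ in $\ell_1$ distance.

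For $1\le p<q\le n$, take $J=I\setminus\{i_{q+1}\}$ and $J'=I\setminus\{i_p\}$. Then $c^\circ=c_{-p}$ under $J$, and $c^\circ=c_{-q}$ under $J'$. By~\eqref{eq:move},
\[
\E_{J_0}f(c_{-p})\le e^\eta\big(\E_{J_0}f(c_{-q})+\eta^2/6\big)+\eta^2/2+\eta^2/6\le e^\eta\,\E_{J_0}f(c_{-q})+\eta^2 ,
\]
and likewise with $p$ and $q$ exchanged. So $c$ is $(\eta,\eta^2)$-deletion-stable under $J_0$. For $n=1$ this holds trivially with $J_0=\{1\}$.

By Step 1 and Lemma~\ref{lem:drift}, the expected number of mistakes under $J_0$ is at least $gn/8192$. Put $n_B=\max\{1,c_1\log^*B\}$. For $n\le n_B$, Lemma~\ref{lem:sum} now gives a planar MDP with
\begin{equation}\label{eq:master}
\Reg(K)=\Omega(MHgn)=\Omega\Big(MH\min\Big\{\frac{n^{1/3}}{\eps},\ \frac{1}{n^{1/3}\delta},\ \frac KM\Big\}\Big).
\end{equation}

\paragraph{Step 4: choosing $n$.}
For Theorem~\ref{thm:policy}, take $n=\lfloor\min\{n_B,(\eps/\delta)^{3/2}\}\rfloor\ge1$. The second term in~\eqref{eq:master} is then at least the first, and the theorem follows.

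For Theorem~\ref{thm:jdp}, take
\[
n=\Big\lfloor\min\Big\{n_B,\ \frac{(6\eps)^{-3/2}}{6144},\ \frac K{2M}\Big\}\Big\rfloor .
\]
This is at least $1$ because $\eps\le\eps_0$ and $K\ge4M$. We have $\eta\ge6\eps$, and so $\delta\le\eps^2$ gives $\eta^2/(18\delta)\ge\eta/(6\eps)$. Hence $g=\min\{\eta/(6\eps),K/(2Mn)\}\ge1$, as required. If $K/(2M)$ attains the minimum that defines $n$, then $gn\ge n\ge K/(4M)$. Otherwise $n^{1/3}=\Omega(\min\{(\log^*B)^{1/3},\eps^{-1/2}\})$ and $gn=\Omega(\min\{n^{1/3}/\eps,K/M\})$. In both cases~\eqref{eq:master} proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:pure}}

Let $D=\lceil\log_4(8K)\rceil$, $n=\lceil L/D\rceil$ and $j_i=1+(i-1)D$. Put $\lambda=84\eps\le1/2$ and $g=\min\{1/(8\lambda),K/(2Mn)\}$. In the one-cell experiment, condition on the group of every user. Let $N_i$ be the size of group $i$ and $Z_i$ its number of mistakes. Call group $i$ \emph{small} if $\lambda N_i\le1$, and \emph{large} otherwise. Let $\E_i$ denote expectation when the users of groups $i+1,\dots,n$ are replaced by idle users. Define
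\[
F_i=\exp\big(-\lambda(Z_1+\dots+Z_i)\big),\qquad F_0=1 .
\]
Since $F_{i-1}$ does not involve the actions of group $i$, \eqref{eq:group} gives
\begin{equation}\label{eq:peel}
\E_iF_i\le\E_iF_{i-1}\le e^{\eps N_i}\,\E_{i-1}F_{i-1}.
\end{equation}

Now let group $i$ be small. Let $k$ be one of its users and $a_k$ her action at step $h$. Condition on all signs except $\sigma_{j_i}$. Under $\E_i$ this fixes all initial states, as well as the correct actions of groups $1,\dots,i-1$. So for each $a\in\{\pm1\}$, the mean of $F_{i-1}\mathbf 1\{a_k=a\}$ over the learner's randomness is a fixed function of the responses. We compare its averages under the two values of $\sigma_{j_i}$.
\begin{itemize}
\item By JDP, changing the responses of the other users of group $i$ changes this function by a factor of at most $e^{\eps N_i}\le2$.
\item By (F1), every response takes each value with probability in $[1/6,5/6]$. So the response of user $k$ has likelihood ratio at most $5$.
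\item By (F2), the responses of groups $1,\dots,i-1$ have joint likelihood ratio at most $(1+3\cdot4^{-D})^K\le2$.
\end{itemize}
Therefore
\[
\E_i\big[F_{i-1}\mathbf 1\{a_k=a\}\mid\sigma_{j_i}=a\big]\le20\,\E_i\big[F_{i-1}\mathbf 1\{a_k=a\}\mid\sigma_{j_i}=-a\big].
\]
Summing over $a$ and $k$ gives $\E_i[F_{i-1}Z_i]\ge\frac{N_i}{21}\E_iF_{i-1}$. Since $\lambda Z_i\le1$, we have $e^{-\lambda Z_i}\le1-\lambda Z_i/2$. Together with~\eqref{eq:peel},
\[
\E_iF_i\le(1-2\eps N_i)\,\E_iF_{i-1}\le e^{-\eps N_i}\,\E_{i-1}F_{i-1}.
\]
Apply this to the small groups and~\eqref{eq:peel} to the large ones. Jensen's inequality then gives
\[
\lambda\,\E_n\sum_iZ_i\ge-\ln\E_nF_n\ge\eps\Big(\sum_iN_i-2\sum_{i\text{ large}}N_i\Big).
\]
Finally, average over the assignment to groups. Given that a user is in group $i$, the number of other members has mean at most $g$. By Markov's inequality, the group is large with probability at most $g/(1/\lambda-1)\le1/4$. So the expected number of mistakes is at least $gn/168=\Omega(\min\{n/\eps,K/M\})$. Since $n=\Omega(\log B/\log K)$, Lemma~\ref{lem:sum} completes the proof. \qed

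\section{Conclusion}

The state-independent guarantees for private linear mixture MDPs depend on their norm assumption in a way that better analysis cannot remove. Without that assumption, private policies and pure JDP both lead to linear regret. Approximate JDP still permits learning on planar MDPs, but its price rises from $1/\eps$ to $\eps^{-3/2}$. Extending the matching upper bound to all linear mixture MDPs is the main open problem.

\appendix

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

Put $\beta=1/128$, and note that $\eta\le\beta$. A \emph{move} takes an increasing tuple of indices and adds $1$ to a consecutive run of its entries, so that the result is still strictly increasing and inside $[n]$. Suppose the run has first entry $p$ and last entry $q$. The old entries of $c$ are read from $c_{-(q+1)}$, and the new entries are read from the same coordinates of $c_{-p}$. Their laws are therefore $(\eta,\eta^2)$-close. So if $F$ is the mean of a $[0,1]$-valued function of the chosen entries, and $F'$ is its mean after at most $l$ moves, then
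\begin{equation}\label{eq:moves}
e^{-l\eta}F-l\eta^2\le F'\le e^{l\eta}(F+l\eta^2).
\end{equation}
The same holds with $F$ and $F'$ exchanged.

Let $W$ be the power of two with $1/(32\eta)<W\le1/(16\eta)$. By~\eqref{eq:moves}, every index $i\ge n-4W$ has
\begin{equation}\label{eq:end}
\E c_i\ge e^{-1/4}\beta-\eta/4\ge\beta/2 .
\end{equation}
This proves the lemma if $n\le4W$, so assume $n>4W$.

\paragraph{Adjacent blocks have close averages.}
Let $X_l(t)=\frac1l\sum_{i=t+1}^{t+l}c_i$. Fix $t\ge0$ with $t+2W\le n$, and put $V_l=\E(X_l(t+l)-X_l(t))^2$. For a power of two $l\le W/2$, consider the four block averages $A_p=X_l(t+(p-1)l)$, $p=1,\dots,4$. They satisfy the identity
\[
(A_1+A_2-A_3-A_4)^2=\sum_{p\in\{1,2\}}\sum_{q\in\{3,4\}}(A_p-A_q)^2-(A_1-A_2)^2-(A_3-A_4)^2 .
\]
The left side has mean $4V_{2l}$. Each pair of blocks is reached from the pair $(1,2)$ in at most $4l$ moves, sliding the right block first. Let $x=4l\eta\le1/8$, so that $e^x\le1+1.1x$. By~\eqref{eq:moves},
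\[
4V_{2l}\le4e^x(V_l+4l\eta^2)-V_l-(e^{-x}V_l-4l\eta^2)\le(2+24l\eta)V_l+24l\eta^2 .
\]
Equivalently, $2lV_{2l}\le(1+12l\eta)\,lV_l+12l^2\eta^2$. Starting from $V_1\le1$, we get
\begin{equation}\label{eq:var}
WV_W\le e^{12W\eta}(1+4W^2\eta^2)\le3,\qquad\text{so}\qquad V_W\le96\eta .
\end{equation}

\paragraph{The mean drifts slowly.}
For $W\le t\le n-W-1$, let
\[
\Delta=X_W(t)-X_W(t-W),\qquad \Delta'=X_W(t+1)-X_W(t-W).
\]
They differ by one move. Apply~\eqref{eq:moves} to their positive and negative parts, and then use~\eqref{eq:var}:
\[
\E X_W(t+1)-\E X_W(t)=\E\Delta'-\E\Delta\le(e^\eta-1)\E|\Delta|+2\eta^2\le(e^\eta-1)\sqrt{96\eta}+2\eta^2\le12\eta^{3/2}.
\]
By~\eqref{eq:end}, $\E X_W(n-W)\ge\beta/2$. Since $12n\eta^{3/2}=\beta/4$, it follows that $\E X_W(t)\ge\beta/4$ for all $W\le t\le n-W$. The disjoint blocks with $t=n-W,n-2W,\dots$ and $t\ge W$ cover at least $n-2W\ge n/2$ indices. Hence $\sum_i\E c_i\ge\beta n/8=n/1024$. \qed

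\section{Useful Lemmas}

\begin{lemma}[Adding one weighted vote]\label{lem:gauss}
Let $\Lambda\ge1$, $w\ge128\Lambda$, $\Sigma\succ0$ and $v^\top\Sigma^{-1}v\le12/w^2$. Then $\cN(\mu,\Sigma)$ and $\cN(\mu+v,\Sigma+wvv^\top)$ are $(40\Lambda/w,\,2e^{-\Lambda})$-close.
\end{lemma}

\begin{proof}
After an affine change of coordinates, the two laws are products that differ in one factor. That factor is $\cN(0,1)$ in one and $\cN(\kappa,1+r)$ in the other, where $\kappa=(v^\top\Sigma^{-1}v)^{1/2}\le4/w$ and $r=w\kappa^2\le12/w$. The log-likelihood ratio at $z$ is
\[
-\frac12\ln(1+r)+\frac{rz^2+2\kappa z-\kappa^2}{2(1+r)} .
\]
For $|z|\le2\sqrt\Lambda$, its absolute value is at most $(6+24\Lambda+8\sqrt\Lambda+1)/w\le40\Lambda/w$. Since $\kappa\le1/32$ and $r\le0.1$, the event $|z|>2\sqrt\Lambda$ has probability at most $2e^{-\Lambda}$ under either law.
\end{proof}

\begin{lemma}[Standard mechanisms; see \citealp{dworkroth}, Theorems 3.23 and 3.10]\label{lem:standard}
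Let $q_1,\dots,q_l$ be functions of the data, each with sensitivity at most $\Delta$.
\begin{enumerate}
\item[(i)] Let $\zeta_0\sim\mathrm{Lap}(2\Delta/\eps)$ and $\zeta_i\sim\mathrm{Lap}(4\Delta/\eps)$ be independent, and fix a threshold $w$. Reporting the first $i$ with $q_i+\zeta_i>w+\zeta_0$, or that there is none, is $\eps$-differentially private.
\item[(ii)] Drawing $i$ with probability proportional to $\exp(\eps q_i/(2\Delta))$ is $\eps$-differentially private. The drawn index satisfies $\E q_i\ge\max_jq_j-2\Delta\ln(l)/\eps$, because its entropy is at most $\ln l$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\citealp{erdosrado}, in the form used by \citealp{almm}]\label{lem:ramsey}
Let $\mathrm{twr}_1(x)=x$ and $\mathrm{twr}_{i+1}(x)=2^{\mathrm{twr}_i(x)}$. Let $l>n\ge2$, $q\ge2$ and $L\ge\mathrm{twr}_n(3lq\log_2q)$. For every coloring of the $n$-subsets of $[L]$ with $q$ colors, some $l$-subset has all its $n$-subsets of the same color.
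\end{lemma}

\end{document}
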